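# Undecidability of the Infinite-horizon Stochastic Bounded Real Problem for Difference Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon stochastic bounded real lemma of Li, Hou, Zhang and Deng tests the $H_\infty$ norm of a linear system in a Hilbert space by a Riccati recursion. This paper shows that no terminating test exists on the infinite horizon, even for finitely described stable systems. We construct one mean-square exponentially stable chain of identical cells on $\ell^2(\mathbb Z;\mathbb R^n)$, with rational nearest-neighbour coupling and one scalar white multiplicative noise. A scalar disturbance enters at site $0$, and the output is the sum of two sensor readings, taken at sites $0$ and $m$. The set of $m$ for which the $H_\infty$ norm is below $1$ is undecidable. For chains with a rank-one feedback, it is also undecidable whether the Riccati recursion is solvable on all horizons. For a stabilizable but possibly undetectable family of the latter kind, the optimal state feedback $H_\infty$ level cannot even be approximated. In contrast, the norm of a stable rational lattice system with finitely supported inputs and outputs can be approximated to any accuracy. It can be computed exactly if the horizon is finite, the noise is absent, or the coupling is one-directional.

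## 1 Introduction

Disturbance attenuation under multiplicative noise is a basic problem of robust control. For finite-dimensional systems it is settled by the stochastic bounded real lemma, which reduces the inequality $\|\mathbb L\|<\gamma$ for the perturbation operator $\mathbb L$ to a Riccati equation or a linear matrix inequality (see Hinrichsen and Pritchard (1998); El Bouhtouri et al. (1999); Dragan et al. (2010)). For rational data, this inequality can therefore be decided in finitely many steps.

Spatially distributed systems require an infinite-dimensional state space. Ungureanu et al. (2013) studied Riccati equations of stochastic control in such spaces. Li et al. (2026) established a finite-horizon bounded real lemma and an $H_\infty$ design for difference systems in Hilbert spaces, and Shen et al. (2026) treated stochastic evolution equations, again on a finite horizon. The examples of Li et al. (2026) use convolution and shift operators with finite-dimensional inputs, and in their Example 3 the lemma gives the exact norm. They conclude by asking whether the theory extends to the infinite horizon.

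This paper aims to find the limit of such an extension. We show that no criterion, of Riccati type or otherwise, can decide the infinite-horizon inequality for convolution systems with point actuation and sensing. The localized input and output matter here: when they are also spatially invariant, the Fourier transform splits the problem into finite-dimensional ones (see Bamieh et al. (2002) for the deterministic theory).

Undecidability is known for boundedness under arbitrary switching (Blondel and Tsitsiklis (2000); see arXiv:2612.44214 for continuous time), for stability of random walks in multidimensional orthants (Gamarnik (2002)), and for the spectral gap of quantum spin chains (Bausch et al. (2020)). Our systems have no adversarial switching, their lattice is one-dimensional, and their state space is a direct sum of cells rather than a tensor product.

The closest argument known to us concerns probabilistic grammars. Following Jagota et al. (2001), de la Higuera et al. (2014) showed that the sum of squared word probabilities detects ambiguity and so cannot be evaluated exactly. We use that idea. We also use the checking of alternate steps of a computation (Hartmanis (1967)), overlapping factorizations of words (Sardinas and Patterson (1953)), and the calculus of isometries with orthogonal ranges (see Popescu (1989)). Two further difficulties arise in our setting. A translation-invariant chain has no boundary at which a counter could be tested for zero, and an induced norm must be evaluated over all adapted disturbances. Both are resolved by an exact factorization of $I-\mathbb L^*\mathbb L$, through which the nearly worst disturbances perform the missing tests.

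The contributions are the following.

- For one fixed stable chain with scalar input and output, the inequality $\|\mathbb L\|<1$ is undecidable when only the position of one sensor varies (Theorem 1). We know of no earlier undecidability result for the mean-square gain of a linear time-invariant system with white noise on a one-dimensional lattice.
- For stable chains with a rank-one feedback, solvability of the Riccati recursion on all horizons is undecidable, and the first horizon of failure has no computable bound (Theorem 2).
- For stabilizable chains with a rank-one feedback, without a detectability assumption, no algorithm distinguishes an optimal $H_\infty$ level of $0$ from a level of at least $1$ (Theorem 3).
- For stable lattice plants, the norm can always be approximated. It is an exactly computable algebraic number as soon as the infinite horizon, the noise, or the two-way coupling is removed (Theorem 4).

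Section 2 describes the model. Section 3 encodes counter programs in products of the noise. Sections 4 and 5 prove the lower bounds for analysis and design, Section 6 gives the decidable cases, and Section 7 concludes.

## 2 Notations and the Model Formulation

Let $\omega(0),\omega(1),\dots$ be independent, identically distributed real random variables with mean $0$ and variance $1$. Their law is otherwise arbitrary. Let $\mathcal F_k=\sigma(\omega(0),\dots,\omega(k-1))$, with $\mathcal F_0$ trivial. For a Hilbert space $K$, denote by $\ell^2_{\mathcal F}(K)$ the space of adapted $K$-valued sequences with $\|v\|^2=\sum_{k\ge0}E\|v(k)\|^2<\infty$. Put $\mathcal X=\ell^2_{\mathcal F}(\mathbb R)$ and $e=(1,0,0,\dots)\in\mathcal X$.

On a Hilbert space $H$, consider

$$x(k+1)=Ax(k)+Bv(k)+\big(Cx(k)+Dv(k)\big)\omega(k),\qquad z(k)=\overline Cx(k).\tag{1}$$

The pair $(A,C)$ is called *stable* if there are $M>0$ and $0<\rho<1$ such that $E\|x(k)\|^2\le M^2\rho^{2k}\|x(0)\|^2$ whenever $v=0$. The perturbation operator $\mathbb L$ maps $v$ to $z$ for $x(0)=0$. Its version on the times $0,\dots,N$ is denoted by $\mathbb L_N$. The norms $\|\mathbb L_N\|$ increase to $\|\mathbb L\|$.

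Write $\Phi(Y)=A^*YA+C^*YC$. By Theorem 3 of Li et al. (2026), $\|\mathbb L_N\|<\gamma$ holds if and only if (iff) the recursion

$$\begin{aligned}
Y(k)&=\Phi(Y(k+1))-\overline C^*\overline C-\mathcal G(k)^*\mathcal R(k)^{-1}\mathcal G(k),\qquad Y(N+1)=0,\\
\mathcal G(k)&=B^*Y(k+1)A+D^*Y(k+1)C,\\
\mathcal R(k)&=\gamma^2I+B^*Y(k+1)B+D^*Y(k+1)D>0
\end{aligned}\tag{2}$$

is solvable for $k=N,\dots,0$.

**Remark 1.** Li et al. (2026) state their model for uncorrelated noise. We use their lemma only in the standard case of independent noise and adapted disturbances.

From now on $H=\ell^2(\mathbb Z;\mathbb R^n)$. Let $E_j:\mathbb R^n\to H$ place a vector at site $j$, write $x_j=E_j^*x$, and let $S$ be the shift with $SE_j=E_{j+1}$. An $n\times n$ matrix acts on $H$ site by site.

**Definition 1.** System (1) is a *lattice plant* if $v$ and $z$ are finite-dimensional and $A=A^\circ+A'$, $C=C^\circ+C'$, where:

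- $A^\circ$ and $C^\circ$ are Laurent polynomials in $S$ with rational matrix coefficients;
- $A',C',B,D,\overline C$ have finitely many nonzero entries, all rational.

A *chain* is a pair $A=A_{-1}S^{-1}+A_0+A_1S$, $C=C_0$ with rational matrix coefficients, $\|A\|\le\frac13$ and $\|C\|\le\frac16$.

A lattice plant has a finite description, so it can be the input of an algorithm.

Define operators on $\ell^2_{\mathcal F}(K)$ by

$$(T_0v)(k+1)=v(k),\qquad (T_1v)(k+1)=\omega(k)v(k),\qquad (T_iv)(0)=0.$$

For a binary word $w=i_1\cdots i_k$ of length $|w|=k$, put $T_w=T_{i_k}\cdots T_{i_1}$. Thus $T_{ww'}=T_{w'}T_w$. A set of words is *suffix-free* if none of its elements is a suffix of another.

**Lemma 1.** *Each $T_w$ is an isometry. If $\mathcal W$ is suffix-free, the $T_w$ with $w\in\mathcal W$ have orthogonal ranges, so that*

$$\Big\|\sum_{w\in\mathcal W}a_wT_wv\Big\|^2=\Big(\sum_{w\in\mathcal W}a_w^2\Big)\|v\|^2$$

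*for square-summable $(a_w)$. The vectors $T_we$, over all words $w$, are orthonormal.*

**Proof.** Independence gives $T_i^*T_j=\delta_{ij}I$. In $T_w^*T_{w'}$ the last letters are compared first, so this product vanishes unless one word is a suffix of the other. Finally, $T_we$ is supported at time $|w|$, and the words of a given length form a suffix-free set. ∎

Put $\mathcal A=T_0A+T_1C$. Then $\|\mathcal A^k\xi\|^2=\langle\Phi^k(I)\xi,\xi\rangle$, and $E\|x(k)\|^2=\langle\Phi^k(I)x(0),x(0)\rangle$ when $v=0$. Hence stability is equivalent to exponential decay of $\|\mathcal A^k\|$. In particular, every chain is stable, since $\|\mathcal A\|\le\frac12$. For $x(0)=0$,

$$x=\sum_{k\ge0}\mathcal A^k(T_0B+T_1D)v,\tag{3}$$

so stability makes the map $v\mapsto x$ bounded. If $D=0$, then

$$\mathbb L=\sum_w(\overline CM_wB)\,T_{0w},\qquad M_0=A,\quad M_1=C,\quad M_{i_1\cdots i_k}=M_{i_k}\cdots M_{i_1}.\tag{4}$$

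## 3 Counter Programs and Noise Words

We first identify a class of operators that chains can realize. Fix $r=\frac16$, and write $0^t$ for a string of $t$ zeros.

**Definition 2.** A family $(R_m)_{m\ge1}$ of operators on $\mathcal X$ is *admissible* if it is a finite rational linear combination of families of the forms

$$\text{(a) }T_p,\qquad \text{(b) }\sum_{t\ge0}r^tT_{p0^tp'},\qquad \text{(c) }r^mT_{p0^mp'},\qquad \text{(d) }\sum_{t\ge0}r^{(\alpha+\alpha')t}\,T_{p0^{\alpha t}p'0^{\alpha't}p''}.$$

Here $p$ begins with $0$, $p'$ is nonempty, and $\alpha,\alpha'$ are positive integers. These data, the word $p''$ and the coefficients of the combination do not depend on $m$.

If $(R_m)$ is admissible, so is $(T_wR_m)$, because left multiplication by $T_w$ appends $w$ to every word.

**Lemma 2.** *For every admissible family there are a chain and vectors $b,c,d\in\mathbb Q^n$ such that, for all $m\ge1$, system (1) with*

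$$B=E_0b,\qquad D=0,\qquad \overline C=K_m:=c^\top E_0^*+d^\top E_m^*$$

*has perturbation operator $R_m$.*

**Proof.** A finite direct sum of chains is a chain. Feeding all summands with the same input and combining their outputs, we may treat the four forms separately. Write $p=0\tilde p$.

For (d), take a directed path whose edges spell $\tilde pp'p''$. At the vertex following $\tilde p$, attach a directed cycle of $\alpha$ edges. At the vertex following $p'$, attach a directed cycle of $\alpha'$ edges. All cycle edges carry the letter $0$. One edge of the first cycle has displacement $+1$, one edge of the second has displacement $-1$, and all other edges have displacement $0$.

Index the standard basis $(\mathbf e_i)$ of $\mathbb R^n$ by the vertices. To an edge from $i$ to $i'$ with displacement $j$, assign the operator $r\,\mathbf e_{i'}\mathbf e_i^\top S^j$. Let $A$ be the sum over the edges with letter $0$, and $C$ the sum over those with letter $1$. The absolute row and column sums are at most $2r$ for $A$ and at most $r$ for $C$. By the Schur test, $(A,C)$ is a chain.

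Let $b$ and $c$ be the basis vectors of the first and last vertices of the path, and let $d=0$. Then $K_mM_wB$ is $r^{|w|}$ times the number of walks between these vertices that spell $w$ and have total displacement $0$. Such a walk traverses the two cycles equally often. By (4), the plant realizes (d) multiplied by $r^{|\tilde pp'p''|}$. Rescaling $c$ removes this factor.

For (a), use a path spelling $\tilde p$. For (b), use a path spelling $\tilde pp'$, with a loop of letter $0$ and displacement $0$ after $\tilde p$. For (c), give that loop displacement $+1$ and read the last vertex through $d$ instead of $c$. This selects the walk that traverses the loop $m$ times. ∎

We use the following form of the universality of counter programs (Minsky (1967), Chapters 11 and 14). For every recursively enumerable set $\mathcal E$ of nonnegative integers, there is a deterministic program with finitely many counters which, started with $j$ in the first counter and $0$ in the others, halts iff $j\in\mathcal E$. Each instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome.

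Fix a nonrecursive such set $\mathcal E$, for instance the halting set, and a program for it. Let the labels be $1,\dots,s$, where $1$ is initial and $s\ge2$ is the halting label. By prefixing an increment of an unused counter, we ensure that no instruction jumps to label $1$. By appending clearing loops, we ensure that the program halts with all counters zero.

Encode the counters as the exponents in $m=2^{n_1}3^{n_2}\cdots$. An instruction then multiplies $m$ by a prime $\pi$, or divides it by $\pi$ when possible. On configurations $\chi=(q,m)$ with $1\le q\le s$ and $m\ge1$, the program consists of finitely many *rules*

$$(q,\alpha t+\beta)\to(q',\alpha't+\beta'),\qquad t=0,1,2,\dots,\tag{5}$$

with positive integers $\alpha,\alpha',\beta,\beta'$. Indeed, an increment is $(q,t+1)\to(q',\pi t+\pi)$. A test consists of $(q,\pi t+\pi)\to(q',t+1)$ and of $(q,\pi t+\beta)\to(q'',\pi t+\beta)$ for $0<\beta<\pi$.

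Every configuration with $q<s$ has exactly one successor, whose label is at least $2$. Configurations with label $s$ have none. Set

$$\mathcal M=\{m\ge1:\ \text{the orbit of }(1,m)\text{ reaches }(s,1)\}.$$

Since $2^j\in\mathcal M$ iff $j\in\mathcal E$, membership in $\mathcal M$ is undecidable.

For $0\le q\le s$ and $i\ge0$, define the *block*

$$[q,i]=0\,1\,0^i\,1\,0^q\,1\,0^{s-q}\,1,$$

of length $i+s+5$. Read from the left, a block ends at its fourth $1$. Read from the right, it ends one letter after its fourth $1$. Consequently, a concatenation of blocks splits into blocks in only one way. Moreover, if one such concatenation is a suffix of another, it is a suffix as a sequence of blocks.

Put

$$\mathcal D=\{[\chi][\chi']:\chi\to\chi'\},\qquad \mathcal S_m=\{[1,m]\}\cup\{[0,i]:i\ge1,\ i\ne m\},$$

$$G_m=\sum_{w\in\mathcal D\cup\mathcal S_m}r^{|w|}T_w,\qquad g=\sum_{w\in\mathcal D\cup\mathcal S_m}r^{2|w|}.$$

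The number $g$ does not depend on $m$, because $[0,m]$ and $[1,m]$ have equal length. By (5), it is a finite sum of geometric series with rational data, so it is rational. Define

$$U_m=\frac{2G_m+(1-g)T_{[0,0]}}{1+g},\qquad F_m^\pm=\frac35U_m\pm\frac45T_{[s,1]}.\tag{6}$$

**Lemma 3.** *The operator $U_m$ is an isometry, and the families $(F_m^\pm)$ are admissible.*

**Proof.** The second block of a word in $\mathcal D$ has label at least $2$. Hence $\mathcal D\cup\mathcal S_m\cup\{[0,0]\}$ is suffix-free. Since $4g+(1-g)^2=(1+g)^2$, Lemma 1 shows that $U_m$ is an isometry.

Each rule (5) contributes a rational multiple of a family of form (d) to $G_m$. The remaining part of $G_m$ is

$$\sum_{i\ge1}r^{i+s+5}T_{[0,i]}+r^{m+s+5}\big(T_{[1,m]}-T_{[0,m]}\big),$$

which combines forms (b) and (c). The other terms of (6) have form (a). ∎

Fix $m$, a sign, and $0<\theta\le1$. Write

$$F=F_m^\pm=\sum_{w\in\mathcal W}f_wT_w,\qquad \mathcal W=\mathcal D\cup\mathcal S_m\cup\{[0,0],[s,1]\},\qquad \Delta(t)=\sum_{w\in\mathcal W}f_w^2t^{|w|}.$$

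By (6), $\Delta(1)=1$. The number of words of each length in $\mathcal W$ is bounded, and $f_w=O(r^{|w|})$. Thus $\Delta$ is analytic for $|t|<36$.

The value $(Fy)(k)$ involves only earlier values of $y$. Therefore $(I-\theta F)y=\xi$ has exactly one solution among adapted sequences, namely

$$y=\sum_wa_wT_w\xi,\qquad a_w=\sum_{j\ge0}\ \sum_{\substack{w=w_1\cdots w_j\\ w_1,\dots,w_j\in\mathcal W}}\theta^jf_{w_1}\cdots f_{w_j}.$$

Put $h_k=\sum_{|w|=k}a_w^2$. For $\xi=e$, Lemma 1 gives $E[y(k)^2]=h_k$. The next proposition shows that these energies record whether the program halts.

**Proposition 1.** *As formal power series,*

$$\sum_{k\ge0}h_kt^k=\frac1{\psi(t)},\qquad \psi(t)=1-\theta^2\Delta(t)\mp2\kappa t^\ell,\tag{7}$$

*where the upper sign belongs to $F_m^+$. If $m\notin\mathcal M$, the last term is absent, and we set $\kappa=0$. If $m\in\mathcal M$, then $0<\kappa\le\theta^3$, and the integer $\ell$ exceeds the number of steps from $(1,m)$ to $(s,1)$.*

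**Proof.** Expanding the squares expresses $h_k$ as a sum over ordered pairs of factorizations of a common word of length $k$. The weight of a pair is the product of $\theta f_w$ over the factors $w$ of both factorizations.

Call a pair *primitive* if its word is nonempty and the factorizations have no common interior cut. Every pair splits uniquely into primitive pairs, and weights multiply. Hence $\sum h_kt^k=1/(1-P(t))$, where $P$ is the generating series of the primitive pairs.

Consider a primitive pair with word $[\chi_0]\cdots[\chi_\tau]$. All its cuts are at block boundaries. If the two first factors coincide, primitivity forces both factorizations to consist of that factor alone. These pairs contribute $\theta^2\Delta(t)$.

Otherwise, the first factors are $[\chi_0]$ and $[\chi_0][\chi_1]$. The only one-block word in $\mathcal W$ whose configuration has a successor is $[1,m]$. Thus $\chi_0=(1,m)$ and $\chi_0\to\chi_1$.

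Suppose now that one factorization has a cut after $[\chi_{i-1}]$, while the other contains the factor $[\chi_{i-1}][\chi_i]$. There are two possibilities for the next factor of the first factorization.

- It is $[\chi_i][\chi_{i+1}]$. Then $\chi_i\to\chi_{i+1}$, and the same situation holds at $i+1$ with the roles exchanged.
- It is $[\chi_i]$. Then there is a common cut, so $i=\tau$. The label of $\chi_\tau$ is at least $2$ and $[\chi_\tau]\in\mathcal W$, so $\chi_\tau=(s,1)$.

Such a pair therefore exists only if $m\in\mathcal M$, and its word then lists the whole orbit. Conversely, this word has exactly two ordered primitive pairs of distinct factorizations, obtained by assigning its interior block boundaries alternately to the two factorizations. Each pair has weight $\pm\kappa$, where

$$\kappa=\frac45\,\theta^{\tau+2}f_{[1,m]}\prod_{i=1}^{\tau}f_{[\chi_{i-1}][\chi_i]}.$$

All the coefficients in this product lie in $(0,1]$, and $\tau\ge1$. Taking $\ell$ to be the length of the word proves (7). ∎

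**Example 1.** The mechanism can be seen in the toy program with $s=2$ and rules $(1,2t+2)\to(2,t+1)$ and $(1,2t+1)\to(2,2t+1)$. For $m=2$, the word $[1,2][2,1]$ is both one element of $\mathcal W$ and a product of two. This gives $\ell=17$ and $\kappa=\frac45\theta^3\mu^2r^{26}$, where $\mu=6/(5+5g)$. For $m=3$, the orbit ends at $(2,3)$, all factorizations are unique, and $\kappa=0$.

**Proposition 2.**

*(i) Suppose that $\psi>0$ on $[0,1]$. Then $I-\theta F$ has a bounded inverse on $\mathcal X$, and $\sum_kh_k=1/\psi(1)$. If a chain $(A,C)$ with input operator $B$, output operator $K$ and $D=0$ has perturbation operator $\theta F$, then $(A+BK,C)$ is stable.*

*(ii) Suppose that $\theta=1$ and $m\notin\mathcal M$. Then $\inf_{\|v\|=1}\|(I-F)v\|=0$ and $e\notin(I-F)\mathcal X$.*

**Proof.** Let $\varrho$ be the radius of convergence of (7). It is positive because $\psi(0)=1$. For $0<\lambda<\min(2,\sqrt\varrho)$, set

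$$F(\lambda)=\sum_w\lambda^{|w|}f_wT_w,\qquad X(\lambda)=\sum_{k\ge0}\lambda^k\sum_{|w|=k}a_wT_w.$$

By Lemma 1, the $k$th term of $X(\lambda)$ has norm $\lambda^k\sqrt{h_k}$. Both series thus converge absolutely in operator norm, and multiplying them gives $X(\lambda)=(I-\theta F(\lambda))^{-1}$.

(i) By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius $\varrho$ has a singularity at $t=\varrho$ (Flajolet and Sedgewick (2009), Theorem IV.6). Since $1/\psi$ is analytic near every point of $[0,1]$, it follows that $\varrho>1$. Taking $\lambda=1$ proves the first two assertions.

Now take $1<\lambda<\min(2,\sqrt\varrho)$. Let $x$ be a trajectory of $(A+BK,C)$, and put $\tilde x(k)=\lambda^kx(k)$ and $\tilde y=K\tilde x$. With $\mathcal A=T_0A+T_1C$, we have $\tilde x=\xi+J\tilde y$ at every time, where

$$\xi=\sum_{k\ge0}(\lambda\mathcal A)^k\big(x(0)e\big),\qquad J=\lambda\sum_{k\ge0}(\lambda\mathcal A)^kT_0B.$$

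Since $\|\lambda\mathcal A\|<1$, the operator $J$ is bounded and $\|\xi\|\le\text{const}\cdot\|x(0)\|$. The coefficients in (4) are uniquely determined by Lemma 1, so $KJ=\theta F(\lambda)$. Hence $(I-\theta F(\lambda))\tilde y=K\xi$. Uniqueness of the adapted solution gives $\tilde y=X(\lambda)K\xi$. Therefore $\sum_k\lambda^{2k}E\|x(k)\|^2\le\text{const}\cdot\|x(0)\|^2$, which proves stability.

(ii) Here $\psi=1-\Delta$ has no zero in $|t|<1$, so $\varrho\ge1$. For $\lambda<1$, put $y_\lambda=X(\lambda)e$. Then $\|y_\lambda\|^2=1/(1-\Delta(\lambda^2))\to\infty$ as $\lambda\uparrow1$. Consequently,

$$\frac{\|(I-F)y_\lambda\|}{\|y_\lambda\|}\le\frac1{\|y_\lambda\|}+\|F-F(\lambda)\|\longrightarrow0.$$

Also $\sum_kh_k=\infty$, so the unique adapted solution of $(I-F)y=e$ is not in $\mathcal X$. ∎

## 4 Infinite-horizon Stochastic Bounded Real Problem

We now turn Proposition 2 into a statement about the norm of a chain that contains no feedback from its sensors.

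**Theorem 1.** *There are $n$, a chain, and vectors $b,c,d\in\mathbb Q^n$ such that, for every $m\ge1$, the perturbation operator $\mathbb L^{(m)}$ of the stable system*

$$\begin{aligned}
x_j(k+1)&=A_1x_{j-1}(k)+\big(A_0+\omega(k)C_0\big)x_j(k)+A_{-1}x_{j+1}(k)+\delta_{j0}\,b\,v(k),\quad j\in\mathbb Z,\\
z(k)&=c^\top x_0(k)+d^\top x_m(k)
\end{aligned}$$

*satisfies*

$$\|\mathbb L^{(m)}\|<1\ \text{ if }m\in\mathcal M,\qquad \|\mathbb L^{(m)}\|=1\ \text{ if }m\notin\mathcal M.$$

*In particular, no algorithm decides from $m$ whether $\|\mathbb L^{(m)}\|<1$. Moreover, $\|\mathbb L^{(m)}_N\|<1$ for all $m$ and $N$.*

**Proof.** By Lemma 3, the family

$$\mathbb L^{(m)}=\tfrac13\big[T_{000}+T_{001}(I+F_m^-)+T_{010}(I-F_m^+)+T_{011}(I+F_m^+)\big]$$

is admissible. Lemma 2 realizes it in the stated form.

The four leading isometries have orthogonal ranges. Hence

$$9\|\mathbb L^{(m)}v\|^2=\|v\|^2+\|v+F_m^-v\|^2+\|v-F_m^+v\|^2+\|v+F_m^+v\|^2.$$

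Both $U_m$ and $T_{[s,1]}$ are isometries, so (6) and the parallelogram law give $\|F_m^+v\|^2+\|F_m^-v\|^2=2\|v\|^2$. A second use of that law gives

$$\|v-F_m^-v\|^2+\|v+F_m^-v\|^2+\|v-F_m^+v\|^2+\|v+F_m^+v\|^2=8\|v\|^2.$$

Therefore, for every $v\in\mathcal X$,

$$\|v\|^2-\|\mathbb L^{(m)}v\|^2=\tfrac19\|(I-F_m^-)v\|^2.\tag{8}$$

Apply Proposition 1 to $F_m^-$ with $\theta=1$. If $m\in\mathcal M$, then $\psi(t)=1-\Delta(t)+2\kappa t^\ell$ is positive on $[0,1]$. By Proposition 2(i), $I-F_m^-$ has a bounded inverse, and (8) gives $\|\mathbb L^{(m)}\|<1$. If $m\notin\mathcal M$, then Proposition 2(ii) and (8) give $\|\mathbb L^{(m)}\|=1$.

Finally, the compression of $F_m^-$ to the times $0,\dots,N$ is nilpotent. Thus $I-F_m^-$ is bounded below on disturbances supported on these times, and (8) yields $\|\mathbb L_N^{(m)}\|<1$. ∎

**Remark 2.** Theorem 1 does not exclude a characterization of $\|\mathbb L\|<\gamma$ through an operator Riccati equation or inequality. It shows that every such condition is undecidable for stable lattice plants. In particular, no algorithm converts these plants into equivalent finite systems of rational matrix inequalities, since feasibility of those is decidable (Tarski (1951)).

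**Remark 3.** Informally, the covariance $E[x_i(k)x_j(k)^\top]$ has two spatial indices, and these serve as two counters. By (8), a nearly worst disturbance nearly satisfies $v=F_m^-v$. It reinjects the signals that reach the sensors, and this supplies the zero tests that the chain lacks.

In Theorem 1, recursion (2) with $\gamma=1$ never fails. The next result shows that a rank-one term in the drift makes its failure undecidable as well.

**Theorem 2.** *There are a chain $(A,C)$ and rational vectors $b,b',c,d$ such that, with $K_m=c^\top E_0^*+d^\top E_m^*$, the lattice plant*

$$x(k+1)=\big(A+E_0bK_m+\omega(k)C\big)x(k)+E_0b'v(k),\qquad z(k)=K_mx(k)$$

*is stable for every $m\ge1$ and has the following properties.*

*(i) If $m\notin\mathcal M$, then $\|\mathbb L\|=1$, and (2) with $\gamma=1$ is solvable for every $N$.*

*(ii) If $m\in\mathcal M$, then $\|\mathbb L\|>1$, and there is a least horizon $N(m)$ for which (2) with $\gamma=1$ is not solvable. No computable function bounds $N(m)$ on $\mathcal M$.*

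**Proof.** Take $\theta=\frac35$, $F=F_m^+$ and $\#=[1,0]$. By Lemma 2, realize the admissible families $\theta F_m^+$ and $\frac45T_\#$ by two chains. In their direct sum, let $b$ and $b'$ be the respective input vectors, and let $K_m$ add the two outputs. For $x(0)=0$, the displayed plant then satisfies

$$z=\theta Fz+\tfrac45T_\#v.$$

On $[0,1]$ we have $\psi\ge1-\theta^2-2\theta^3=\frac{26}{125}>0$. By Proposition 2(i), the plant is stable and

$$\mathbb L=\tfrac45\sum_wa_wT_{\#w}.$$

The block $\#$ occurs in no word of $\mathcal W$. Hence the words $\#w$ with $a_w\ne0$ form a suffix-free set. Lemma 1 and (7) give

$$\|\mathbb L\|^2=\frac{16}{25}\sum_kh_k=\frac1{1-25\kappa/8}.$$

This equals $1$ for $m\notin\mathcal M$ and exceeds $1$ for $m\in\mathcal M$.

Words longer than $N$ do not contribute to $\mathbb L_N$, so $\|\mathbb L_N\|^2\le\frac{16}{25}\sum_{k\le N}h_k$. Suppose that $m\notin\mathcal M$, or that $m\in\mathcal M$ and $N<\ell$. Then $h_0,\dots,h_N$ are the first coefficients of $1/(1-\theta^2\Delta(t))$. This series has nonnegative coefficients with sum $\frac{25}{16}$, and infinitely many of them are positive. Thus $\|\mathbb L_N\|<1$, and (2) is solvable. This proves (i).

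For $m\in\mathcal M$, the number $N(m)$ is finite because $\|\mathbb L_N\|\uparrow\|\mathbb L\|>1$, and we have just shown that $N(m)\ge\ell$. A computable bound for $N(m)$ would therefore bound the running time of the program on $\mathcal M$. This would make $\mathcal M$ decidable. ∎

## 5 Infinite-horizon $H_\infty$ Control Design

For the design problem, even approximation can be impossible. Let $(A,C)$, $B=E_0b$ and $K_m$ realize $F_m^-$ as in Lemma 2, and consider

$$x(k+1)=\big(A+BK_m+\omega(k)C\big)x(k)+B\big(u(k)+v(k)\big),\qquad z(k)=u(k).\tag{9}$$

The control $u$ is scalar. The output satisfies Assumption 2 of Li et al. (2026), with $\overline C=0$ and $\overline G=1$. For a bounded linear feedback $u=Kx$, denote the closed-loop perturbation operator by $\mathbb L_K$, and define

$$\gamma_*(m)=\inf\{\|\mathbb L_K\|:\ (A+BK_m+BK,\,C)\text{ is stable}\}.$$

**Theorem 3.** *For every $m\ge1$, system (9) is stabilized by $K=-K_m$. Furthermore:*

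*(i) if $m\in\mathcal M$, the uncontrolled system is stable and $\gamma_*(m)=0$;*

*(ii) if $m\notin\mathcal M$, the uncontrolled system is not stable and $1\le\gamma_*(m)\le\frac75$.*

*Consequently, stability of lattice plants is undecidable, and no algorithm computes $\gamma_*(m)$ with error less than $\frac12$.*

**Proof.** The feedback $K=-K_m$ restores the chain $(A,C)$, which is stable. It gives $\mathbb L_K=-F_m^-$, whose norm is at most $\frac75$ by (6).

If $m\in\mathcal M$, Proposition 2(i) with $\theta=1$ shows that $K=0$ is stabilizing. Hence $\gamma_*(m)=0$.

Let $m\notin\mathcal M$, and let $K$ be stabilizing. For $v\in\mathcal X$ and $x(0)=0$, the signal $y=K_mx+u+v$ belongs to $\mathcal X$ by (3). The state $x$ is the response of the chain to the input $y$, so $K_mx=F_m^-y$. Thus

$$(I-F_m^-)y=(I+\mathbb L_K)v.$$

If $\|\mathbb L_K\|<1$, the choice $v=(I+\mathbb L_K)^{-1}e$ contradicts Proposition 2(ii). Hence $\|\mathbb L_K\|\ge1$. In particular, $K=0$ is not stabilizing. ∎

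**Remark 4.** Scaling the disturbance operator in (9) makes the gap as large as desired. The gap relies on the absence of detectability, since $z$ does not observe the uncontrolled state. We make no inapproximability claim for detectable plants of this form.

**Remark 5.** All walks that contribute to the output in Lemma 2 stay at nonnegative sites. Theorems 1–3 therefore also hold on the half-line, with the unilateral shift and its adjoint in place of $S$ and $S^{-1}$. The unilateral shift is the operator used in Examples 3 and 4 of Li et al. (2026).

## 6 Decidable Cases

The last result shows which features of Theorem 1 cannot be dispensed with. A real algebraic number is *computed exactly* if an algorithm returns a rational polynomial and an interval isolating that number among its roots. It can then be compared with any rational $\gamma$.

**Theorem 4.** *For stable lattice plants, the following hold.*

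*(i) For every $N$, the norm $\|\mathbb L_N\|$ is algebraic and can be computed exactly.*

*(ii) The norm $\|\mathbb L\|$ can be computed to any prescribed accuracy.*

*(iii) If $A^\circ$ and $C^\circ$ contain no negative powers of $S$, then $\|\mathbb L\|$ is algebraic and can be computed exactly.*

*(iv) The conclusion of (iii) also holds if $C=\sigma A$ and $D=\sigma B$ for a rational $\sigma$.*

**Proof.** See Appendix. ∎

**Remark 6.** Part (iii) includes finite-dimensional plants. Part (iv) includes noise-free plants, and also the relation $C=A$, $D=B$ chosen in Examples 3 and 4 of Li et al. (2026). By (ii), each of the inequalities $\|\mathbb L\|<\gamma$ and $\|\mathbb L\|>\gamma$ can be confirmed in finite time when it is true. Taking $\mathcal E$ to be the halting set in Theorems 1 and 2 shows that, for stable lattice plants, each is exactly as hard as the halting problem.

## 7 Conclusion

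For stable lattice plants, the finite-horizon stochastic bounded real lemma is a decision procedure, and no infinite-horizon extension can be one. The obstruction is already present in a fixed nearest-neighbour chain with scalar input, output and noise. It disappears when the horizon is finite, the noise is absent, or the coupling is one-directional. A rank-one feedback also makes solvability of the Riccati recursion on all horizons undecidable and, without detectability, makes the optimal state feedback level impossible to approximate.

The cell dimension in our construction is fixed but large. We do not know whether Theorem 1 holds for scalar convolution operators, or whether the rank-one term can be removed from Theorem 2.

## Appendix

**Proof of Theorem 4.** By the effective quantifier elimination of Tarski (1951), if a half-line is defined by a known first-order formula over the ordered field $\mathbb R$ with rational coefficients, then its endpoint is algebraic and can be computed exactly.

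(i) Up to time $N$, the state started from zero is supported on a computable finite set of sites. Compressing the plant to these sites leaves $\mathbb L_N$ unchanged. For the compressed plant, solvability of (2) is a first-order condition on $\gamma>0$, and it defines the half-line $(\|\mathbb L_N\|,\infty)$.

(ii) The operator $\Phi^k(I)$ is a rational Laurent polynomial in $S$ plus a finitely supported rational matrix. Its largest absolute row sum is therefore computable. This sum dominates $\|\Phi^k(I)\|$ by the Schur test. It also tends to zero, since each row has $O(k)$ nonzero entries and the norm decays exponentially. By searching for a $k$ at which the sum is at most $\frac14$, we obtain computable $M$ and $\rho<1$ with $\|\mathcal A^j\|\le M\rho^j$ for all $j$.

Given a rational $\eta>0$, we can thus compute $\nu$ such that

$$\mathbb L'=\overline C\sum_{k<\nu}\mathcal A^k(T_0B+T_1D)$$

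satisfies $\|\mathbb L-\mathbb L'\|\le\eta$.

Let $N\ge\nu$. Extend $v$ by zero to negative times, and let $v_t$ be its restriction to $[t,t+N]$ for $t\in\mathbb Z$. The outputs $\mathbb L'v$ and $\mathbb L'v_t$ agree on $[t+\nu,t+N]$. On that interval, $\mathbb L'v_t$ has norm at most $(\|\mathbb L_N\|+\eta)\|v_t\|$. For $t\le0$ this follows from causality. For $t>0$ it follows by conditioning on $\mathcal F_t$, because the later noise is independent of $\mathcal F_t$ and has the same law as the original sequence.

Summing the squared inequalities over $t$ gives

$$(N-\nu+1)\|\mathbb L'v\|^2\le(N+1)(\|\mathbb L_N\|+\eta)^2\|v\|^2.$$

Hence

$$\|\mathbb L_N\|\le\|\mathbb L\|\le\eta+\Big(\frac{N+1}{N-\nu+1}\Big)^{1/2}\big(\|\mathbb L_N\|+\eta\big).$$

Both bounds are computable by (i), and they differ by less than $3\eta$ for large $N$.

(iii) Choose a finite interval of sites containing the supports of $A',C',B,D,\overline C$, and let $\Pi$ be the projection onto it. For initial states supported in this interval, the sites to its left remain zero, and the sites to its right never influence it. The compressed plant is therefore stable and has the same perturbation operator.

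For a finite-dimensional plant, stability together with $\|\mathbb L\|<\gamma$ is equivalent to the existence of a matrix $P>0$ with

$$\begin{pmatrix}\Phi(P)-P+\overline C^*\overline C&A^*PB+C^*PD\\ B^*PA+D^*PC&B^*PB+D^*PD-\gamma^2I\end{pmatrix}<0$$

(El Bouhtouri et al. (1999); Dragan et al. (2010)). This is a first-order condition on $\gamma$.

(iv) Put $a=\sqrt{1+\sigma^2}$ and $W=(T_0+\sigma T_1)/a$. The operator $W$ is an isometry, and the ranges of its powers have zero intersection. By the Wold decomposition, it is a unilateral shift. Since $\Phi^k(I)=a^{2k}A^{*k}A^k$, stability means that the spectral radius of $A$ is below $1/a$. By (3),

$$\mathbb L=\sum_{k\ge1}a^k(\overline CA^{k-1}B)W^k.$$

After complexification this is an analytic Toeplitz operator, so

$$\|\mathbb L\|=\max_{|\zeta|=1/a}\|\overline C(\zeta I-A)^{-1}B\|.\tag{10}$$

For $|\zeta|=1/a$, the operator $\zeta I-A^\circ$ is a finite-rank perturbation of an invertible operator, hence Fredholm. Its Fourier symbol is then invertible on the whole unit circle, since a singular point would produce a weakly null sequence of approximate unit null vectors. Thus $\zeta I-A^\circ$ is invertible.

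With $\Pi$ as in (iii), consider the finite matrix $R(\zeta)=\Pi(\zeta I-A^\circ)^{-1}\Pi$. By Cramer's rule, each entry is the sum of the residues in the unit disc of a rational function with no poles on the unit circle. The numerator and denominator have bounded degrees, and their coefficients are rational polynomials in $\zeta$.

The graph of $R$ is consequently first-order definable in real and imaginary parts. One quantifies over a partial fraction expansion, takes a finite disjunction over the numbers and orders of the poles, and adds the residues at the poles inside the disc.

Finally, $\xi=\Pi(\zeta I-A)^{-1}Bv$ solves the finite linear system

$$\xi=R(\zeta)(A'\xi+Bv).$$

This solution is unique. Indeed, if $\xi=R(\zeta)A'\xi$, then $x=(\zeta I-A^\circ)^{-1}A'\xi$ satisfies $\Pi x=\xi$ and $(\zeta I-A)x=0$, so $\xi=0$. Therefore (10) expresses $\|\mathbb L\|<\gamma$ as a first-order condition with rational coefficients. ∎
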